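# DISCRETE APPROXIMATION OF RECOURSE PROBLEMS WITH SMOOTH TRANSVERSAL DATA: A THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

We consider linear stochastic programs with fixed recourse whose data are $C^\alpha$ functions, $\alpha>2$, of a parameter uniformly distributed on the $l$-dimensional cube, and whose switching surfaces are regular and transversal. For positive quadrature formulae with $n$ nodes, chosen independently of the data, we prove that the best worst-case error of the optimal value is $n^{-\min\{\alpha,(l+3)/2\}/l+o(1)}$ if $l=2,3$. Thus finitely many derivatives yield the exponent $(l+3)/(2l)$, which cannot be exceeded even for affine data. For $l\ge4$ we prove that no finite smoothness yields this exponent.

## 1. INTRODUCTION

This paper asks how far the convergence theorem of Lepp [10] for stochastic programs with recourse can be improved when the data are smooth. Let $S=[0,1]^l$, $l\ge2$, and let $m$ be the Lebesgue measure on $S$. The problem is to minimize

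$$c^{\mathrm T}x+\int_S q^{\mathrm T}(s)\,y(s)\,m(\mathrm ds)\tag{1.1}$$

over vectors $x\in X$ and Riemann integrable functions $y(\cdot)$ such that almost surely

$$y(s)\in Y,\qquad Ax+Wy(s)\ge b(s).\tag{1.2}$$

The matrices $A,W$ are fixed and $X,Y$ are bounded polyhedra.

By a *formula with $n$ nodes* we mean at most $n$ points $s_{in}\in S$ with positive weights $m_{in}$ of sum one. The discrete problem is obtained by replacing the integral by this formula and imposing (1.2) at the nodes. Denote the two optimal values by $f^*$ and $f_n^*$. In [10, Theorem 3.1] the quadrature process depends only on $m$, the function $b$ is Lipschitzian and may be nonlinear, and the conclusion is $f_n^*\to f^*$, without a rate.

Later authors have obtained more information in other settings. Scenarios adapted to a given problem are studied in [8]. Quasi-Monte Carlo methods for affine data are analysed in [7] through the smoothness of ANOVA terms. In [5] a curved kink is removed by first integrating the given integrand in one variable. The closest results concern zonoids. For the integrands $b_+=\max\{b,0\}$ with $b$ affine they give the exact order $n^{-\gamma}$, where

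$$\gamma=\frac{l+3}{2l}$$

(see [3] for the lower bound and [11], [13] for the upper bound). These upper bounds rely on the family of kinks being finite-dimensional. The metric entropy of the family of $C^\alpha$ surfaces grows like a power, so one might expect to lose a power of $n$ for every finite $\alpha$.

We show that the answer depends on the dimension. Let $\alpha>2$, and assume relatively complete recourse and the transversality condition A 3) below.

- For $l=2,3$ and every $\varepsilon>0$, one deterministic process gives $|f_n^*-f^*|=O(n^{-\min\{\alpha/l,\gamma\}+\varepsilon})$ for all such problems, and the exponent is best possible. In particular, $C^{5/2}$ data give $n^{-5/4+\varepsilon}$ for $l=2$, and $C^3$ data give $n^{-1+\varepsilon}$ for $l=3$.
- For $l\ge4$, every formula has worst-case error at least a constant times $n^{-\gamma(1-1/(4\alpha l))}$, already for problems with one recourse variable.

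Our nodes form a lattice deformed by a map which is slightly less than twice differentiable. A surface of bounded curvature can touch a given family of deformed lattice planes at only a few places. Poisson summation is a classical tool for lattice formulae (cf. [4]), and Fourier decay produced by rough maps is familiar from Kahane's work on Brownian images [9]. The lower bound for $l\ge4$ combines the Fourier method of [2], [12] with the local smoothing theorem of Guth, Wang and Zhang [6].

Section 2 contains the assumptions and the construction. The upper bound is proved in Section 3 and the lower bounds in Section 4.

## 2. DISCRETIZATION BY A DEFORMED LATTICE

Put $d=l-1$. The norm in $C^\alpha$ is the usual Hölder norm; for integer $\alpha$ the derivatives of order $\alpha-1$ are Lipschitzian. The sign $\lesssim$ hides constants depending only on $l,\alpha,\varepsilon,W,Y$ and the bound $L$ below. In exponents, $C$ denotes a constant independent of $\varepsilon$.

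Let
$$V(q,z)=\min\{q^{\mathrm T}y\mid y\in Y,\ Wy\ge z\}.$$
The domain of $V$ is a polyhedron, on which $V$ is continuous. Wherever a given basis is optimal, $V$ equals a fixed polynomial of degree at most two (cf. [14]). Let $\ell_i(q,z)\ge0$ be the finitely many affine inequalities which describe the domain and the primal and dual feasibility of the bases. Put $p_x(s)=(q(s),b(s)-Ax)$ and call $\ell_i\circ p_x$ the *switching functions*.

**Definition 2.1.** Finitely many functions $g_i$ are *$L$-transversal* on a set if, after the constant ones are omitted, the following hold on that set:

1) $|g_i|+|\nabla g_i|\ge1/L$ for every $i$;
2) for $i\ne j$, either $g_i-\lambda g_j$ is constant for some number $\lambda$, or $|g_i|+|g_j|+|\nabla g_i\wedge\nabla g_j|\ge1/L$.

We assume that for all $x\in X$:

A 1) $p_x(s)$ belongs to the domain of $V$ for all $s\in S$;

A 2) $\|p_x\|_{C^\alpha(S)}\le L$, where $\alpha>2$;

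A 3) the switching functions are $L$-transversal on $S$.

**Remark 2.1.** Suppose that $q$ and $b$ are affine functions of a random vector $R(s)$, where $R:S\to\mathbb R^l$ is a $C^\alpha$ map with nonsingular Jacobian. Then A 2) and A 3) hold with some $L$, whatever the matrices are. Indeed, each switching function has the form $v^{\mathrm T}R(s)+\text{const}$, and two nonzero vectors $v$ are either proportional or give everywhere independent gradients.

For fixed $x$, the infimum of the integral in (1.1) is $\int V(p_x)\,\mathrm dm$. To see this, freeze $q$ on small cubes and take the optimal $y$ of least norm, which depends continuously on the right-hand side. Consequently

$$|f_n^*-f^*|\le\sup_{x\in X}\Big|\sum_i m_{in}V(p_x(s_{in}))-\int_SV(p_x)\,\mathrm dm\Big|.\tag{2.1}$$

Now let $l\in\{2,3\}$. Fix a small $\varepsilon>0$ and an integer $N\ge15/\varepsilon$. Choose orthonormal bases $(e_{k1},\dots,e_{kl})$, $k=1,\dots,N$, and let $\mathcal V_k$ consist of the vectors $e_{ki}$ and $\pm e_{k1}\pm\dots\pm e_{kl}$. We require that any $l$ vectors taken from $l$ different sets $\mathcal V_k$ be linearly independent. Almost every choice has this property. Extend the sequence of bases periodically in $k$.

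For a unit vector $\omega$ let $P_\omega$ be the orthogonal projection onto $\omega^\perp$. Put $\omega_i=\omega\cdot e_{ki}$ and consider the matrices

$$H=\sum_i\epsilon_i\omega_i\,e_{ki}e_{ki}^{\mathrm T},\qquad\epsilon_i=\pm1.\tag{2.2}$$

We have $\|H\|\le1$, and the determinant of $P_\omega H$ on $\omega^\perp$ equals
$$\omega^{\mathrm T}(\operatorname{adj}H)\,\omega=\Big(\prod_i\epsilon_i\omega_i\Big)\sum_i\epsilon_i\omega_i .$$
By compactness there is therefore $c_0\in(0,1]$ with the following property. For every $\omega$, all but at most $d$ indices $k$ of each period satisfy

$$|P_\omega Hv|\ge c_0|v|\quad\text{for all }v\perp\omega\text{ and all signs }\epsilon_i.\tag{2.3}$$

Call these indices *good* for $\omega$.

Let $T$ be a $2$-periodic $C^1$ function with $T''=(-1)^j$ on $(j,j+1)$, so that $|T'|\le1/2$. Put $a=32/c_0$, $\Lambda=a^N$, $\theta=a/\Lambda$ and

$$\Psi_k(s)=s+\sum_{j=1}^k a^j\Lambda^{-2j}\sum_{i=1}^lT(\Lambda^je_{ji}\cdot s)\,e_{ji}.$$

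The Jacobian matrix $D\Psi_k$ is symmetric and has Lipschitz constant at most $2a^k$.

Given $0<h\le1$, choose $r_0=\Lambda^{-J}$ with $h^{1-\varepsilon}\le r_0<\Lambda h^{1-\varepsilon}$, and put $K=a^J$. Then $K\le h^{-\varepsilon}$ and $Kr_0\le1$. Let $\Psi$ be the convolution of $\Psi_J$ with a standard nonnegative even mollifier of radius $r_0$. Summing geometric series gives

$$\|D\Psi-I\|\le\theta,\qquad\|D\Psi-D\Psi_k\|\le3\theta^{k+1}\ \ (k<J),\qquad|D^j\Psi|\le C_jKr_0^{2-j}\ \ (j\ge2).\tag{2.4}$$

In particular, $\Psi$ is a diffeomorphism of $\mathbb R^l$. For compactly supported $\varphi$ define

$$Q_h(\varphi)=h^l\sum_{s\in\Psi^{-1}(h\mathbb Z^l)}\frac{\varphi(s)}{\det D\Psi(s)}.$$

**Lemma 2.1.** Let $g$ be smooth on $U=(-2,2)^l$, with second derivatives bounded by $L$ and $|\nabla g|\ge1/L$ on $\Sigma=\{g=0\}$. Let $P(s)$ be the orthogonal projection onto the tangent space of $\Sigma$. Then for every unit vector $\omega$ and every $r\in[r_0,1]$ the set
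$$Z=\{s\in\Sigma\mid |P(s)\,D\Psi(s)\,\omega|\le r\}$$
can be covered by $\lesssim r^{-\varepsilon}$ balls of radius $r$.

Proof. Let $k$ be good, with $\Lambda^{-k-1}\ge r$ and $k\ge k_0$, where $k_0$ is a large constant depending on $L$. Then $k<J$. The $k$th term of $\Psi_k$ is quadratic on the cells of a cubic grid of side $\Lambda^{-k}$. Take $s,s'\in Z$ in one cell, and put $v=s-s'$, $P=P(s)$ and $w=D\Psi_k\,\omega$.

By (2.4), both $|P(s)w(s)|$ and $|P(s')w(s')|$ are at most $4\theta^{k+1}$. Since $P(\cdot)$ is Lipschitzian on $\Sigma$,

$$|P(w(s)-w(s'))|\le8\theta^{k+1}+C_L|v|.\tag{2.5}$$

On the other hand, $w(s)-w(s')$ differs from $a^kHv$, with $H$ as in (2.2), by at most $2a^{k-1}|v|$. We have $\|P-P_\omega\|=|P\omega|\le2\theta$. Also $|v-Pv|\le C_L|v|^2$, because $g(s)=g(s')=0$. Hence $|v-P_\omega v|\le3\theta|v|$ for $k\ge k_0$, and (2.3) gives $|PHv|\ge(c_0-8\theta)|v|$.

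The left-hand side of (2.5) is thus at least
$$a^k(c_0-8\theta-2/a)|v|\ge\tfrac12c_0a^k|v|.$$
For $k\ge k_0$ the last term of (2.5) is at most $\frac14c_0a^k|v|$. We conclude that $|v|\le a^2\Lambda^{-k-1}$.

Let $N_k$ be the least number of balls of radius $\Lambda^{-k}$ covering $Z$. Such a ball meets at most $3^l$ half-open cells. For the indices just considered we therefore get $N_{k+1}\le3^l(3a^2)^lN_k\le a^{3l}N_k$. For every index, $N_{k+1}\le a^{3l}\Lambda^lN_k$. Over one period $N_k$ grows by a factor of at most $a^{3lN}\Lambda^{ld}\le\Lambda^{15}\le\Lambda^{\varepsilon N}$. So $N_k\lesssim\Lambda^{\varepsilon k}$ as long as $\Lambda^{-k}\ge r$, and the last such $k$ gives the assertion. □

## 3. RATE OF CONVERGENCE IN DIMENSIONS TWO AND THREE

We first treat integrands which vanish near the boundary.

**Proposition 3.1.** Let $l\in\{2,3\}$ and $B\ge1$, and let

1) $\chi$ be smooth and supported in $[-1,1]^l$, with derivatives of orders $0$ to $3$ bounded by $L$;
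2) $g_i$ and $\varphi_j$ be at most $L$ smooth functions on $U$, with first and second derivatives bounded by $L$ and third derivatives bounded by $LB$;
3) the $g_i$ be $L$-transversal on $U$;
4) $\varphi$ be continuous, bounded by $L$, and equal to one of the $\varphi_j$ on each set where the signs of all $g_i$ are prescribed.

Then
$$\Big|Q_h(\chi\varphi)-\int\chi\varphi\Big|\lesssim h^{-C\varepsilon}\big(h^{(l+3)/2}+Bh^3\big).$$

Proof. We may assume that $h$ is small. Let $\Sigma_i$ be the distinct zero sets of the nonconstant $g_i$, and let $\Gamma$ be the union of their pairwise intersections. By the implicit function theorem, near $\operatorname{supp}\chi$ each $\Sigma_i$ has area $\lesssim r^d$ in a ball of radius $r$. There $\Gamma$ consists of boundedly many points if $l=2$, and has length $\lesssim r$ in such a ball if $l=3$.

Since $\varphi$ is continuous, in the sense of distributions

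$$\Delta(\chi\varphi)=v\,\mathrm ds+\sum_iw_i\,\mathrm d\sigma_i .\tag{3.1}$$

Here $\sigma_i$ is the surface measure on $\Sigma_i$, the function $v$ is bounded and has total variation $\lesssim B$, and $w_i$ is $\chi$ times the jump of the normal derivative of $\varphi$. The function $w_i$ is bounded and has bounded tangential gradient off $\Gamma$.

*Step 1: Poisson summation.* Put $F=(\chi\varphi/\det D\Psi)\circ\Psi^{-1}$. The error to be estimated is $h^l\sum_kF(hk)-\int F$.

Convolve $F$ with an even mollifier of radius $h^2$. At the $O(h^{-d})$ lattice points within distance $h^2$ of the surfaces $\Psi(\Sigma_i)$, this changes $F$ by $O(Kh^2)$. At the other lattice points it changes $F$ by $O(Kh^4/r_0)$, by (2.4). So the weighted sum changes by $O(Kh^3)$. By Poisson's formula the error is

$$\lesssim Kh^3+\sum_{j\in\mathbb Z^l\setminus\{0\}}(1+h|j|)^{-4}|I_j|,\qquad I_j=\int\chi\varphi\,e^{\mathrm i\Theta/t}\,\mathrm ds,\tag{3.2}$$

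where $\Theta=\omega\cdot\Psi$, $\omega=j/|j|$ and $t=h/(2\pi|j|)$. Note that $1/2\le|\nabla\Theta|\le2$.

*Step 2: reduction to the surfaces.* We have
$$\Delta(ue^{\mathrm i\Theta/t})=e^{\mathrm i\Theta/t}\big(-t^{-2}|\nabla\Theta|^2u+\mathcal Lu\big),\qquad\mathcal Lu=\frac{\mathrm i}t\big(2\nabla\Theta\cdot\nabla u+u\,\Delta\Theta\big)+\Delta u.$$
Put $u_0=-t^2|\nabla\Theta|^{-2}$ and $u_{k+1}=t^2|\nabla\Theta|^{-2}\mathcal Lu_k$.

Say that a function has *size* $\lambda$ if its derivatives of each order $k\ge0$ are $O(\lambda r_0^{-k})$. By (2.4), $u_0$ has size $t^2$ and $\nabla u_0$ has size $Kt^2$. As $t\le r_0$, the function $\mathcal Lu_0$ has size $Kt$. By induction, $\mathcal Lu_k$ has size $Kt(t/r_0)^k$.

Since $t/r_0\le t^\varepsilon$, the sum $u=u_0+\dots+u_M$ with a fixed $M\ge2/\varepsilon$ satisfies
$$\Delta(ue^{\mathrm i\Theta/t})=e^{\mathrm i\Theta/t}+O(Kt^3),\qquad u=u_0+O(Kt^3).$$
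Thus $I_j$ equals, up to $O(Kt^3)$, the integral of $u_0e^{\mathrm i\Theta/t}$ against the measure (3.1). One integration by parts along $\nabla\Theta/|\nabla\Theta|^2$ bounds the contribution of $v$ by $O(KBt^3)$.

*Step 3: the surface integrals.* Fix $\Sigma=\Sigma_i$ and put
$$w=w_i|\nabla\Theta|^{-2},\qquad G=|P\nabla\Theta|,\qquad\delta^2=t+r_0^2,\qquad\Xi=\frac{P\nabla\Theta}{G^2+\delta^2}.$$
The field $\Xi$ is tangent to $\Sigma$, and
$$e^{\mathrm i\Theta/t}=\frac{\delta^2}{G^2+\delta^2}\,e^{\mathrm i\Theta/t}-\mathrm it\,\Xi\cdot\nabla e^{\mathrm i\Theta/t}.$$
Moreover $|\Xi|\le(G^2+\delta^2)^{-1/2}$ and $|\operatorname{div}_\Sigma\Xi|\lesssim K/(G^2+\delta^2)$. The function $w$ has tangential gradient $O(K)$ off $\Gamma$ and bounded jumps on $\Gamma$. Integration by parts on $\Sigma$ gives

$$\Big|\int_\Sigma we^{\mathrm i\Theta/t}\Big|\lesssim K\int_\Sigma\frac{\delta^2}{G^2+\delta^2}+\int_{\Gamma\cap\Sigma}\frac{\delta^2}{(G^2+\delta^2)^{1/2}},\tag{3.3}$$

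where the integrals are restricted to $\operatorname{supp}\chi$.

By Lemma 2.1, for $r\ge r_0$ the set $\{G\le r\}$ has area $\lesssim r^{d-\varepsilon}$. If $l=3$, it meets $\Gamma$ in length $\lesssim r^{1-\varepsilon}$. If $l=2$, the last term of (3.3) is a sum of boundedly many terms, each at most $\delta$. Summing over dyadic $r\ge\delta$ and using $d\le2$, we bound (3.3) by $O(K\delta^{d-\varepsilon})$. Hence

$$|I_j|\lesssim h^{-C\varepsilon}\big(t^{(l+3)/2}+t^2h^d+Bt^3\big).$$

Insert this in (3.2). The sum $\sum_{j\ne0}|j|^{-\lambda}(1+h|j|)^{-4}$ is $O(\log h^{-1})$ for $\lambda\ge l$, and $O(h^{2-l}\log h^{-1})$ for $\lambda=2$. Since $3\ge(l+3)/2\ge l$, the proposition follows. □

We can now pass to the whole cube.

**Theorem 3.1.** Let $l\in\{2,3\}$ and $\varepsilon>0$. There is a sequence of formulae with $n$ nodes, depending only on $l$ and $\varepsilon$, such that for every $\alpha>2$ and every problem (1.1)–(1.2) satisfying A 1)–A 3),
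$$|f_n^*-f^*|\lesssim n^{-\min\{\alpha/l,\;\gamma\}+\varepsilon}.$$

Proof. Put $\kappa=\min\{\alpha,(l+3)/2\}$ and note that $d\kappa/l\le2$.

Take a Whitney decomposition of the open cube into dyadic cubes, such that the sixfold concentric enlargement of each lies in $S$. There are $O(r^{-d})$ cubes of side $r$. Take the usual smooth partition of unity, whose members are bounded below on their cubes and supported in the doubled cubes.

Fix a large number $n_1$. For a cube with centre $s_0$ and side $r$, pass to the variable $(s-s_0)/r$, and let $\chi$ be its partition function in this variable. Put $h=(n_1r^d)^{-1/l}$. If $h\le h_0$, where $h_0$ is a small constant ensuring $Q_h(\chi)>0$, use the positive formula
$$\varphi\mapsto Q_h(\chi\varphi)\,\frac{\int\chi}{Q_h(\chi)}.\tag{3.4}$$

The remaining partition functions are supported in a boundary layer of thickness $O(n_1^{-1/d})$. Cover this layer by $O(n_1)$ cubes of a grid in $S$ with mesh of order $n_1^{-1/d}$. Give the centre of each cube, as weight, the integral over that cube of the sum of these functions.

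Altogether we have $O(n_1\log n_1)$ nodes, and the weights sum to one. As $V(p_x)$ is Lipschitzian, the layer contributes $O(n_1^{-2/d})=O(n_1^{-\kappa/l})$ to (2.1).

Consider now a cube with $h\le h_0$. Put $\tilde p=p_x(s_0+r\,\cdot)$ on $[-3,3]^l$. We claim that the error of (3.4) on the bounded function $(V(\tilde p)-V(\tilde p(0)))/r$ is $\lesssim h^{\kappa-C\varepsilon}$. It is enough to prove this for small $h$.

Let $\alpha'=\min\{\alpha,3\}$. Convolve $\tilde p$ with a smooth kernel of radius $h$, integral one and vanishing first and second moments. The result $p$ satisfies on $U$
$$|p-\tilde p|\lesssim rh^{\alpha'},\qquad|Dp-D\tilde p|\lesssim rh,\qquad|Dp|+|D^2p|\lesssim r,\qquad|D^3p|\lesssim rh^{\alpha'-3}.$$
The functions $\ell_i(\tilde p)/r$ are $L$-transversal, and convolution preserves affine relations between them. So the functions $g_i=\ell_i(p)/r$ are $2L$-transversal for small $h$.

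Also, $p$ stays in the domain of $V$. Indeed, a nonnegative function on $[-3,3]^l$ with bounded second derivatives which satisfies condition 1) of Definition 2.1 is bounded away from zero on $U$. Constant switching functions are not changed by the convolution.

Proposition 3.1 therefore applies to $\varphi=(V(p)-V(\tilde p(0)))/r$, with $B=h^{\alpha'-3}$ and a larger constant $L$. Returning from $p$ to $\tilde p$ costs $O(h^{\alpha'})$. The normalization in (3.4) costs $O(|Q_h(\chi)-\int\chi|)$, which the proposition bounds as well. This proves the claim.

The formula (3.4) is exact for constants. Hence all cubes of side $r$ together contribute
$$\lesssim r^{-d}\,r^{l+1}\,h^{\kappa-C\varepsilon}\lesssim r^{2-d\kappa/l}\,n_1^{-\kappa/l+C\varepsilon}\le n_1^{-\kappa/l+C\varepsilon}$$
to (2.1). There are $O(\log n_1)$ values of $r$. Take $n_1$ to be a small multiple of $n/\log n$ and rename $\varepsilon$. □

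## 4. LOWER BOUNDS FOR ARBITRARY QUADRATURE PROCESSES

Now let $l\ge2$ be arbitrary. The auxiliary notation of Sections 2 and 3 is no longer in force. We use a variant of the example in [10]:

$$\min\Big\{x+\int_Sy\,\mathrm dm\ \Big|\ x\in[0,1],\ y(s)\in[0,L_0],\ x+y(s)\ge b(s)\Big\}.\tag{4.1}$$

Here $L_0=L_0(l,\alpha)$ is a sufficiently large constant, and $b$ is *admissible*, that is, $\|b\|_{C^\alpha(S)}\le L_0$ and $|\nabla b|\ge1/2$ on $S$. The nonconstant switching functions are affine functions of $b$, so A 1)–A 3) hold with a common constant.

Let $\mu=\sum_im_{in}\delta_{s_{in}}$ be any formula with $n$ nodes and put $\nu=\mu-m$. The decision $x=0$ is optimal both in (4.1) and in its discretization. Therefore the worst-case error is
$$E=\sup_b|f_n^*-f^*|=\sup_b\Big|\int b_+\,\mathrm d\nu\Big|,$$
the supremum being taken over admissible $b$. We write $\hat\nu(\zeta)=\int e^{-\mathrm i\zeta\cdot s}\,\mathrm d\nu$.

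The first proposition adapts classical arguments ([1]–[3], [12]) to this class.

**Proposition 4.1.** We have $E\gtrsim n^{-\alpha/l}$ and $E\gtrsim n^{-\gamma}$, the latter already for affine $b$. Moreover, if $1\le K\le n$ and $E\le(K/n)^\gamma$, then

$$\int_{|\zeta|\le R}|\hat\nu|^2\lesssim1+KR^l/n\qquad(R>0).\tag{4.2}$$

Proof. Divide $S$ into at least $2n$ equal cubes with side $h$ of order $n^{-1/l}$. Add to $b=1+s_l$ a smooth bump, of height a small multiple of $h^\alpha$, in each cube whose interior contains no node. This leaves $f_n^*$ unchanged and increases $f^*$ by $\gtrsim h^\alpha$. The first bound follows.

For $\psi\in H^2(\mathbb R)$ and $|v|\le l$,
$$\psi(v)=\psi(-l)+\psi'(-l)(v+l)_++\int_{-l}^l\psi''(r)(v-r)_+\,\mathrm dr.$$
Hence $|\int\psi(\omega\cdot s)\,\mathrm d\nu|\lesssim E\|\psi\|_{H^2}$ for unit vectors $\omega$. By duality, $\int|\hat\nu(\sigma\omega)|^2(1+\sigma^2)^{-2}\,\mathrm d\sigma\lesssim E^2$. Integrating over $\omega$ gives

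$$\int_{|\zeta|\le R}|\hat\nu|^2\lesssim E^2R^{l+3}\qquad(R\ge1).\tag{4.3}$$

Take a nonzero Schwartz function $k\ge0$ such that $\hat k\ge0$ is supported in the unit ball. Then
$$\int|\hat\mu(\zeta)|^2\,\hat k\Big(\frac{\zeta-\zeta_0}R\Big)\mathrm d\zeta=(2\pi R)^l\sum_{i,j}m_{in}m_{jn}\,k(R(s_{jn}-s_{in}))\,e^{\mathrm i\zeta_0\cdot(s_{jn}-s_{in})}.\tag{4.4}$$
At $\zeta_0=0$ the diagonal terms show that this is $\gtrsim R^l/n$. Since $\hat m\in L^2$, taking $R$ to be a large multiple of $n^{1/l}$ in (4.3) gives $E\gtrsim n^{-\gamma}$.

Finally, (4.4) is largest at $\zeta_0=0$. Suppose $E\le(K/n)^\gamma$ and put $R_0=(n/K)^{1/l}$. Then (4.3) and (4.4) show that $|\hat\mu|^2$ has bounded integral over every ball of radius $R_0$. Covering by such balls gives (4.2). □

We shall use the following case of [6, Theorem 1.2]. If $f$ is a function on $\mathbb R^2$ whose spectrum lies where $|\zeta|$ is of order $R\ge1$, then

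$$\|e^{-\mathrm i\tau\sqrt{-\Delta}}f\|_{L^4(\mathbb R^2\times[1,2])}\lesssim R^\varepsilon\|f\|_4.\tag{4.5}$$

Write $s=(u,z)$ and $\zeta=(\xi,\sigma)$ with $u,\xi\in\mathbb R^d$. For $\tau\in[1,2]^d$ let $U_\tau$ be the Fourier multiplier $\exp(-\mathrm i\sum_j\tau_j\xi_j^2/(2\sigma))$.

**Lemma 4.1.** Let $0<t\le1$, and let the spectrum of $f$ lie in the box $1/4\le t\sigma\le4$, $|t\xi_j|\le4$. Then
$$\|U_\tau f\|_{L^4(\mathbb R^l\times[1,2]^d)}\lesssim t^{-\varepsilon}\|f\|_4.$$

Proof. Let $d=1$, and apply (4.5) to $f(t^{-1/2}u,t^{-1}z)$ with $R=t^{-2}$. We have
$$|(t^{-1/2}\xi,\,t^{-1}\sigma)|=\frac\sigma t+\frac{\xi^2}{2\sigma}+r_t(t\xi,t\sigma),$$
where $r_t$ and its derivatives are bounded near the rescaled box, uniformly in $t$. The first term produces a translation. The last is removed by a multiplier whose kernel is bounded in $L^1$. This proves the case $d=1$. For general $d$, apply it successively in the planes $(u_j,z)$ and use Fubini's theorem. □

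**Theorem 4.1.** Let $l\ge4$ and $\alpha>2$. Every formula with $n$ nodes satisfies
$$E\gtrsim n^{-\gamma\,(1-1/(4\alpha l))}.$$

Proof. Put $K=n^{1/(4\alpha l)}$. We may assume that $n$ is large and that $E\le(K/n)^\gamma$, so that (4.2) holds. Define
$$t_*=n^{-\alpha/(\alpha l-d)},\qquad w=t_*^{1-1/\alpha},\qquad t_0=Kt_*.$$
Then $nw^dt_*=1$ and $t_0\le w$. Below, norms and scalar products are taken over all variables present among $s\in\mathbb R^l$, $\beta\in[0,1]^d$ and $\tau\in[1,2]^d$.

*Step 1: thin plates detect the nodes.* Let $\hat\psi$ be real, even and smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define a kernel $k_{t,\beta}$ by
$$\hat k_{t,\beta}(\zeta)=\hat\psi(t\sigma)\,\pi_\beta(\zeta),\qquad\pi_\beta(\zeta)=\prod_j\hat\psi(w(\xi_j+\sigma\beta_j)).$$
It has integral one and is concentrated on a plate of width $w$, thickness $t$ and slope $\beta$. Put $H_t=k_{t,\beta}*\nu$.

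The integral $\int\pi_\beta^2\,\mathrm d\beta$ is $\lesssim(1+w|\sigma|)^{-d}$, and it vanishes unless $|\xi_j|\le|\sigma|+2/w$ for all $j$. Summing over dyadic $R$ between $1/w$ and $2/t$, we get from (4.2)

$$\|H_t\|_2^2\lesssim\sum_R(wR)^{-d}(1+KR^l/n)\lesssim t_0/t\qquad(t\le t_0).\tag{4.6}$$

Choose $t_1\in(c_1t_*/2,\,c_1t_*]$ such that $t_0/t_1$ is a power of two, where $c_1$ is a small constant. Let $\Omega$ be the set of pairs $(s,\beta)$ for which some $s-s_{in}$ lies in the plate $|u|\le C_1w$, $|z-\beta\cdot u|\le C_1t_1$. Here $C_1$ is fixed so that the integral of $|k_{t_1,\beta}|$ outside this plate is at most $1/2$.

Then $\langle k_{t_1,\beta}*\mu,1_\Omega\rangle\ge1/2$, while $\Omega$ has measure $O(c_1)$. The functions $H_{t_0}$ and $k_{t_1,\beta}*m$ are bounded in $L^2$. So for small $c_1$ the Cauchy–Schwarz inequality gives $\langle H_{t_1}-H_{t_0},1_\Omega\rangle\ge1/4$. By telescoping, there is $t\in[t_1,t_0/2]$ with $\langle H_t-H_{2t},1_\Omega\rangle\gtrsim1/\log n$.

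Fix this $t$. We have $H_t-H_{2t}=2\operatorname{Re}g$, where $\hat g=a(t\sigma)\pi_\beta\hat\nu$ and $a$ is a fixed smooth function supported in $[1/2,2]$. On the spectrum of $g$ we have $|t\xi_j|\le3$. Applying a smooth frequency cutoff to $1_\Omega$, we obtain a function $f$ with spectrum as in Lemma 4.1 such that

$$|\langle g,f\rangle|\gtrsim1/\log n,\qquad\|f\|_2+\|f\|_4\lesssim1,\qquad\|g\|_2^2\lesssim t_0/t.\tag{4.7}$$

*Step 2: errors on the patches of a paraboloid add up in absolute value.* Put $\rho=t/w\le1/2$. Then
$$t\rho^{-\alpha}=(t_*/t)^{\alpha-1}\lesssim1,\qquad\rho^2/t\gtrsim t_*^{2/\alpha-1}.\tag{4.8}$$
The last quantity is a positive power of $n$, since $\alpha>2$.

Take a nonzero even smooth $\eta\ge0$ supported in $[-1/2,1/2]$; then $\hat\eta>0$ on $[-2,2]$. Take a real smooth $\chi$ equal to $1$ on $[-5,5]$ and supported in $[-6,6]$. For $s'=(u',z')$ put $p(u)=z'+\sum_j(u_j-u_j')^2/(2\tau_j)$ and
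$$D(s',\beta,\tau)=\int\eta\Big(\frac{z-p(u)}t\Big)\prod_j\chi\Big(\frac{\partial_jp(u)-\beta_j}\rho\Big)\,\nu(\mathrm du\,\mathrm dz).$$
This vanishes for $s'$ outside a fixed bounded set. For $s'$ in that set and fixed $\tau$, define
$$v(u)=\rho^{-d}\int\operatorname{sgn}D(s',\beta,\tau)\prod_j\chi\Big(\frac{\partial_jp(u)-\beta_j}\rho\Big)\mathrm d\beta,\qquad\Phi(\lambda)=\int\eta\Big(\frac{z-p(u)}t-\lambda v(u)\Big)\mathrm d\nu.$$

We have $|v|\lesssim1$, and $t\|v\|_{C^\alpha}\lesssim1$ by (4.8). Let $\tilde\eta$ be a primitive of $\eta$, and define $\tilde\Phi$ like $\Phi$ with $\tilde\eta$ in place of $\eta$. Then
$$-\tilde\Phi'(0)=\rho^{-d}\int|D(s',\beta,\tau)|\,\mathrm d\beta.$$
Up to an additive constant, which $\nu$ annihilates, $\tilde\eta(y/t)=t^{-1}\int\eta'(r)(y-tr)_+\,\mathrm dr$. For small $|\lambda|$ and $|r|\le1/2$ the function $b=z-p-t\lambda v-tr$ is admissible. Hence $|\tilde\Phi(\lambda)|\lesssim E/t$ for small $|\lambda|$.

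The derivatives of $\tilde\Phi$ of each fixed order are $O(1)$. A difference formula of order $M$ with step $n^{-\varepsilon}$ therefore gives $|\tilde\Phi'(0)|\lesssim n^\varepsilon E/t+n^{-M\varepsilon}$. For large $M$ the last term is absorbed, because $E\gtrsim n^{-\gamma}$. Integrating over $s'$ and $\tau$, we obtain

$$\|D\|_1\lesssim n^\varepsilon\rho^dE/t.\tag{4.9}$$

*Step 3: comparison of $D$ and $g$.* The Fourier transform of $D$ in $s'$ is
$$\hat\nu(\zeta)\,t\hat\eta(t\sigma)\prod_j\int\chi\Big(\frac{u/\tau_j-\beta_j}\rho\Big)e^{\mathrm i(\xi_ju+\sigma u^2/(2\tau_j))}\,\mathrm du.$$
On the support of $a(t\sigma)\pi_\beta$ we have $|\xi_j/\sigma+\beta_j|\le4\rho$. Substitute $u=\tau_j(\rho y-\xi_j/\sigma)$. The cutoff then equals $1$ for $|y|\le1$, and the phase becomes $\tau_j\sigma\rho^2y^2/2-\tau_j\xi_j^2/(2\sigma)$. By Fresnel's integral, integration by parts and (4.8), the $j$th integral equals
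$$(2\pi\mathrm i\tau_j/\sigma)^{1/2}\,e^{-\mathrm i\tau_j\xi_j^2/(2\sigma)}\,\big(1+O(n^{-2})\big).$$

The multiplier $a(t\sigma)(t\sigma)^{d/2}\hat\eta(t\sigma)^{-1}\pi_\beta$ is a fixed smooth compactly supported function composed with an invertible linear map. Its kernel therefore has constant $L^1$ norm. Apply it to $D$ and divide by $t^{1+d/2}\prod_j(2\pi\mathrm i\tau_j)^{1/2}$. The resulting function $G$ satisfies
$$\|G-U_\tau g\|_2\lesssim n^{-1},\qquad\|G\|_2\lesssim(t_0/t)^{1/2},\qquad\|G\|_1\lesssim n^\varepsilon\rho^dt^{-2-d/2}E,$$
by Plancherel's theorem, (4.7) and (4.9).

The operators $U_\tau$ are unitary. So (4.7), Hölder's inequality and Lemma 4.1 give
$$\frac1{\log n}\lesssim|\langle G,U_\tau f\rangle|\le\|G\|_1^{1/2}\|G\|_2^{1/2}\|U_\tau f\|_4\lesssim n^{C\varepsilon}\big(\rho^dt^{-2-d/2}E\big)^{1/2}(t_0/t)^{1/4}.$$
Solving for $E$, we find
$$E\gtrsim n^{-C\varepsilon}\,w^dt_*^{2-d/2}\,(t/t_*)^{(5-d)/2}K^{-1/2}.$$
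Here $1\lesssim t/t_*\le K$, and
$$w^dt_*^{2-d/2}=n^{-\gamma}\,n^{d(d-2)/(2l(\alpha l-d))}\ge n^{-\gamma}K^{2d(d-2)/l}.$$
Thus $E\gtrsim n^{-\gamma-C\varepsilon}K^\lambda$ with $\lambda=2d(d-2)/l-\frac12\max\{1,d-4\}$.

The inequality $\lambda>\gamma$ is equivalent to
$$4d(d-2)>d+4+l\max\{1,d-4\}.$$
It reads $12>11$ for $d=3$ and $32>13$ for $d=4$. For $d\ge5$ its right-hand side equals $d(d-2)$. Taking $\varepsilon$ small, we obtain $E\gtrsim(K/n)^\gamma$. □

**Corollary 4.1.** Let $E_n$ be the infimum of $E$ over all formulae with $n$ nodes. For $l=2,3$ and $\alpha>2$,
$$E_n=n^{-\min\{\alpha/l,\;\gamma\}+o(1)},$$
so the exponent in Theorem 3.1 is best possible. For $l\ge2$, a finite $\alpha>2$ with $E_n=n^{-\gamma+o(1)}$ exists if and only if $l\le3$.

**Example.** Take the product midpoint formula with $n=M^l$ nodes. In (4.1) let $b(s)=s_1-r$, where $r$ is the first coordinate of a node. The formula is exact except in one layer of cells, and
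$$f^*-f_n^*=\frac1{8M^2}=\frac18\,n^{-2/l}.$$
So the undeformed grid has worst-case error at least of order $n^{-1}$ for $l=2$ and $n^{-2/3}$ for $l=3$, even for affine data. Theorem 3.1 gives $n^{-5/4+\varepsilon}$ and $n^{-1+\varepsilon}$ for all admissible $b$ of class $C^{5/2}$ and $C^3$, respectively.

**Remark.** We have not determined the exact exponent for $l\ge4$, nor the exact exponent for $l=2,3$ without A 3). The lower bounds remain valid when A 3) is dropped, since the class of problems then becomes larger.
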